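# Counting with Three Equations: A Short Proof That S-Shapley Value Is #P-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

S-Shapley value prices data when the data owners are grouped into shards to support machine unlearning. Its central complexity result, stated by Xia et al., is that computing it in weighted voting games is #P-complete for an arbitrary sharded structure. The standard route to such a result imports a #P-hard problem whose solutions all have the same size, and then encodes that problem in the weights. In this paper, we give a short proof that starts from the definition of #P. Three kinds of linear equations describe the accepting computations of a verifier, and their coefficients, read as decimal digits, are the voting weights. The only outside fact used is that Boolean circuits simulate polynomial-time computation. The proof covers every sharded structure and needs one evaluation of the value. A padding step strengthens it to many-one completeness.

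## 1 INTRODUCTION

A broker in a model market has to pay data owners fairly and has to remove their data on request. Shapley value [11] addresses the first task by averaging an owner's marginal contribution over all orders of arrival. Training on disjoint shards addresses the second. Xia et al. [14] combine the two in *S-Shapley value*, which averages only over the orders that keep each shard together. In game theory this is the Owen value [10]. Theorem 4.5 of [14] states that computing it is #P-complete, and this theorem is the reason their algorithms rely on sampling.

**Gaps and Challenges.** A proof of the theorem faces two obstacles.

- *Coalitions are not weighted equally.* The argument in [14] shows that a certain player has positive value exactly when a subset sum instance is solvable. This gives NP-hardness, but it does not recover the number of solutions. For example, $(1,1,1,3)$ with target $3$ and $(1,2,3,4)$ with target $5$ have two solutions each, yet with a single shard the resulting values are $1/10$ and $1/15$.
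- *The sharded structure is given.* Taking a single shard turns the problem into ordinary Shapley value, but it leaves the other structures untreated.

**Contributions.** We handle both obstacles in one reduction.

- We write a circuit as a linear system in which every bit, including every slack bit, comes with its complement. All solutions then have the same size, so no exact cover, matching, or interpolation argument is needed.
- We fit the system into any sufficiently large sharded structure by the pigeonhole principle.

The individual devices are classical and are credited in Section 2. Our contribution is the short, self-contained proof that they give together.

**Organization.** Section 2 compares the proof with earlier ones, and Section 3 fixes the definitions. Section 4 contains the proof. Section 5 concludes.

## 2 RELATED WORK

We first review existing hardness proofs and then the encodings that we borrow.

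**Hardness of Shapley value.** The closest work is that of Deng and Papadimitriou [3], who proved the theorem without shards. The simplest version of their argument known to us is the one presented by Faliszewski and Hemaspaandra [4, proof of Theorem 2.8]. It has three stages.

1. Counting exact covers by 3-sets is #P-hard. This is quoted from Hunt et al. [6, Theorem 3.8], whose gadgets lead from 3SAT through two exactly-one satisfiability problems. Each gadget must be checked to preserve the number of solutions.
2. A digit encoding turns exact covers into subset sum solutions of one common size.
3. A player of weight one is added. Its value is the number of solutions times a single Shapley coefficient.

We keep the third stage and use a digit encoding as in the second. What we remove is the first stage, where most of the work lies, together with the passage from circuits to 3SAT that precedes it. Equation (2) below replaces both. The gadgets in [6] also preserve planarity, which is not needed here, and one could start from perfect matchings [13] instead. Such variants still require a separate hardness proof for the starting problem.

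Related problems have been treated in other ways. Kaczmarek and Rothe [7] encode formulas in voting weights and add groups of players to equalize coalition sizes, as part of their results on control problems. Lyu and Peng [9] isolate a single Shapley coefficient for nearest-neighbor utilities, starting from the hardness of counting subset sums. Standke et al. [12] recover counts from several Shapley values by interpolation.

**Arithmetic encodings.** Merging equations by positional notation goes back at least to Karp [8]. Using one number for each literal is part of the textbook reduction from 3SAT to subset sum [2]. Groth, Ostrovsky, and Sahai [5] use the fact that bits satisfy $g=\mathrm{NAND}(a,b)$ exactly when $a+b+2g-2\in\{0,1\}$. Our gate equation is this test with a slack bit.

## 3 PRELIMINARIES

Section 3.1 defines the value, and Section 3.2 defines the computational problem.

### 3.1 S-Shapley Value

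A *sharded structure* $\mathcal L$ partitions $n$ players into nonempty shards $d_1,\dots,d_m$. We write $d[z]$ for the shard of player $z$. Let $\mathfrak S_n(\mathcal L)$ be the set of orders of the players in which every shard is consecutive. A uniformly random member is obtained by shuffling the shards and, independently, shuffling the players inside each shard. In particular, $|\mathfrak S_n(\mathcal L)|=m!\prod_j|d_j|!$.

Let $\mathcal S^z_\pi$ be the set of players preceding $z$ in the order $\pi$. For a utility function $\mathcal U$, the S-Shapley value of $z$ is

$$
\mathcal{SSV}_z=\frac{1}{|\mathfrak S_n(\mathcal L)|}\sum_{\pi\in\mathfrak S_n(\mathcal L)}\Big(\mathcal U(\mathcal S^z_\pi\cup\{z\})-\mathcal U(\mathcal S^z_\pi)\Big). \tag{1}
$$

A *weighted voting game* assigns each player a nonnegative weight and has a quota $q>0$. As inputs, these numbers are rationals written in binary. The utility of a coalition is $1$ if its weight exceeds $q$, and $0$ otherwise. Each summand in (1) is then $0$ or $1$, and we call $z$ *pivotal* in $\pi$ when it is $1$. Thus $\mathcal{SSV}_z$ is the probability that $z$ is pivotal.

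### 3.2 Counting Complexity

A function $f$ is in #P if there are a polynomial $p\ge1$ and a polynomial-time verifier $M$ such that $f(x)$ is the number of $y\in\{0,1\}^{p(|x|)}$ with $M(x,y)=1$. We use the standard simulation of machines by circuits.

**Fact 3.1** ([1, Chapter 6]). *Fix such $M$ and $p$. Given $x$, one can construct in polynomial time a Boolean circuit that computes $y\mapsto M(x,y)$.*

We take every gate to be a two-input NAND whose inputs may coincide. Such gates express NOT, AND, OR, and the constants.

Functions in #P take integer values. As in [14], completeness therefore refers to the *pivot count*

$$P_z=|\mathfrak S_n(\mathcal L)|\cdot\mathcal{SSV}_z .$$

Given $\mathcal L$, each of $P_z$ and $\mathcal{SSV}_z$ is computable from the other in polynomial time.

To make "arbitrary sharded structure" precise, we do not let the reduction design the structure. A *sharding rule* is any algorithm that, given $t$, outputs in time polynomial in $t$ a sharded structure with at least $t$ players. One shard, five equal shards, and all singleton shards are examples.

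## 4 HARDNESS OF S-SHAPLEY VALUE

We prove the theorem, illustrate it on one gate, and then strengthen the type of reduction.

**Theorem 4.1.** *Computing S-Shapley value in weighted voting games is #P-complete for arbitrary sharded structures. That is, $P_z$ is in #P, and for every sharding rule, every $f\in\#\mathrm P$ can be computed in polynomial time from one S-Shapley value on a structure produced by that rule.*

**Proof.** The number $P_z$ counts the orders that lie in $\mathfrak S_n(\mathcal L)$ and make $z$ pivotal. Both conditions can be checked in polynomial time, so $P_z$ is in #P.

For hardness, fix $f\in\#\mathrm P$ and an input $x$. Fact 3.1 gives a NAND circuit that accepts exactly $f(x)$ inputs.

*Equations.* Introduce a bit for each circuit input and two bits $g,s_g$ for each gate $g$, making $k$ bits in all. Give each such bit $v$ a partner $\bar v$. On these $2k$ unknowns in $\{0,1\}$, impose

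$$
\begin{aligned}
a+b+2g+s_g&=3 &&\text{for each gate } g \text{ with inputs } a,b,\\
o&=1 &&\text{for the output } o,\\
v+\bar v&=1 &&\text{for each of the } k \text{ bits } v.
\end{aligned}\tag{2}
$$

The first line says that $g$ and $s_g$ are the two binary digits of $3-a-b$. Hence $a,b$ determine both, and $g=\mathrm{NAND}(a,b)$. So (2) has exactly $f(x)$ solutions, one for each accepted input. By the last line, every solution has exactly $k$ ones.

Number the equations $0,1,2,\dots$, multiply equation $j$ by $10^j$, and add. Writing the unknowns as $u_1,\dots,u_{2k}$, we obtain

$$
w_1u_1+\dots+w_{2k}u_{2k}=q, \tag{3}
$$

where the $w_i$ and $q$ are positive integers with $O(k)$ digits. Both sides of every equation in (2) always lie in $\{0,\dots,5\}$. By uniqueness of decimal expansions, (2) and (3) have the same solutions.

*Game.* Take any sharded structure with $n>4k^2$ players, such as the one the rule outputs for $t=4k^2+1$. It has more than $2k$ shards or a shard with more than $2k$ players. We can therefore pick $2k+1$ players $z,z_1,\dots,z_{2k}$ that lie in pairwise different shards or all in one shard. In both cases, a uniformly random $\pi\in\mathfrak S_n(\mathcal L)$ puts them in uniformly random relative order. Give $z$ weight $1$, give $z_i$ weight $w_i$, give all other players weight $0$, and use the quota $q$.

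*Value.* Since the weights are integers, $z$ is pivotal exactly when its predecessors have total weight $q$. This means that the indicators $u_i=\mathbf 1[z_i\text{ precedes }z]$ solve (3). Each of the $f(x)$ solutions specifies $k$ players to precede $z$ and $k$ to follow it, and so accounts for $k!\,k!$ of the $(2k+1)!$ relative orders. Therefore

$$
\mathcal{SSV}_z=\frac{k!\,k!}{(2k+1)!}\,f(x). \tag{4}
$$

The game is built in polynomial time, and (4) recovers $f(x)$ in polynomial time. □

**Example 4.2.** Let the circuit be the single gate $g=\mathrm{NAND}(a,b)$, so $k=4$. Table 1 lists the weights. From left to right, the six digits belong to the output equation, the gate equation, and the four partner equations. The quota is $131111$.

*Table 1: Weights for one NAND gate.*

| Bit $v$ | Weight of $v$ | Weight of $\bar v$ |
|---|---|---|
| $a$ | 011000 | 001000 |
| $b$ | 010100 | 000100 |
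| $g$ | 120010 | 000010 |
| $s_g$ | 010001 | 000001 |

The sets of weight $131111$ are $\{\bar a,\bar b,g,s_g\}$, $\{a,\bar b,g,\bar s_g\}$, and $\{\bar a,b,g,\bar s_g\}$, one for each accepted input. Hence $\mathcal{SSV}_z=3\cdot4!\,4!/9!=1/210$.

**Remark.** The player may be prescribed along with the structure, as it is in [14]. The proof of (4) applies unchanged to every $\mathcal L$ and $z$ with $\max\{m,|d[z]|\}>2k$. Some size condition of this kind is needed, since $z$ has only $2^{m+|d[z]|-2}$ possible sets of predecessors.

**Many-one completeness.** A many-one reduction in the sense of Zankó [15] must recover $f(x)$ from the answer to its query alone, without seeing $x$. Faliszewski and Hemaspaandra [4] obtained this form of completeness for Shapley value by padding instances until the answer reveals their size. Their idea carries over to every sharding rule.

**Corollary 4.3.** *For every sharding rule, $P_z$ is #P-complete under many-one reductions.*

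**Proof.** Fix an integer $c\ge2$ such that, for all $k\ge2$, the rule outputs fewer than $k^c$ players for $t=4k^2+1$. Enlarge $k$ to the next term of the sequence $2,2^c,2^{c^2},\dots$ by adding to (2) new pairs $v,\bar v$ with equations $v=1$ and $v+\bar v=1$. The increase is polynomial, and (4) holds with the new $k$.

If $P_z=0$, then $f(x)=0$. Otherwise $z$ is pivotal in at least $k!\,k!$ orders, so

$$k!\le P_z\le n!<(k^c)!.$$

Thus $k$ is the largest term of the sequence with $k!\le P_z$. Computing $1!,2!,3!,\dots$ until $P_z$ is exceeded finds it in time polynomial in the length of $P_z$. From $k$ the rule gives $\mathcal L$, and (4) then gives $f(x)$. □

## 5 CONCLUSION

We proved that computing S-Shapley value is #P-complete by one reduction from the definition of #P. Pairing every bit of a circuit's linear system with its complement makes all solutions equally likely to appear before the distinguished player. The sharded structure enters only through the pigeonhole principle, so no choice of sharding rule avoids the hardness.

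## REFERENCES

[1] Sanjeev Arora and Boaz Barak. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

[2] Thomas H. Cormen, Charles E. Leiserson, Ronald L. Rivest, and Clifford Stein. 2009. *Introduction to Algorithms* (3rd ed.), Section 34.5.5. MIT Press.

[3] Xiaotie Deng and Christos H. Papadimitriou. 1994. On the Complexity of Cooperative Solution Concepts. *Mathematics of Operations Research* 19, 2, 257–266.

[4] Piotr Faliszewski and Lane A. Hemaspaandra. 2008. The Complexity of Power-Index Comparison. arXiv:0801.4585.

[5] Jens Groth, Rafail Ostrovsky, and Amit Sahai. 2006. Perfect Non-interactive Zero Knowledge for NP. In *EUROCRYPT 2006*. Springer, 339–358.

[6] Harry B. Hunt III, Madhav V. Marathe, Venkatesh Radhakrishnan, and Richard E. Stearns. 1998. The Complexity of Planar Counting Problems. *SIAM Journal on Computing* 27, 4, 1142–1167. arXiv:cs/9809017.

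[7] Joanna Kaczmarek and Jörg Rothe. 2024. Control by Adding Players to Change or Maintain the Shapley-Shubik or the Penrose-Banzhaf Power Index in Weighted Voting Games Is Complete for $\mathrm{NP}^{\mathrm{PP}}$. arXiv:2408.09953.

[8] Richard M. Karp. 1972. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*. Plenum, 85–103.

[9] Zongye Lyu and Lihua Peng. 2026. Exact and Certified Data Shapley for Weighted Nearest Neighbor Regression. arXiv:2607.11956.

[10] Guillermo Owen. 1977. Values of Games with a Priori Unions. In *Mathematical Economics and Game Theory*. Springer, 76–88.

[11] Lloyd S. Shapley. 1953. A Value for n-Person Games. In *Contributions to the Theory of Games II*. Princeton University Press, 307–317.

[12] Christoph Standke, Nikolaos Tziavelis, Wolfgang Gatterbauer, and Benny Kimelfeld. 2026. The Importance of Parameters in Ranking Functions. arXiv:2601.06001.

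[13] Leslie G. Valiant. 1979. The Complexity of Computing the Permanent. *Theoretical Computer Science* 8, 2, 189–201.

[14] Haocheng Xia, Jinfei Liu, Jian Lou, Zhan Qin, Kui Ren, Yang Cao, and Li Xiong. 2023. Equitable Data Valuation Meets the Right to Be Forgotten in Model Markets. Technical report.

[15] Viktória Zankó. 1991. #P-Completeness via Many-One Reductions. *International Journal of Foundations of Computer Science* 2, 1.
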